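# A Two-Sided Generalization Bound for Pure Accuracy and its Application in Ensemble Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pure accuracy (Cohen's κ) corrects accuracy for the agreement that arises by chance. Wang, Qian, Li, Liang and Zhang bounded its uniform generalization gap by $4R(\mathcal H)/p$ plus confidence terms, where $R(\mathcal H)$ is the Rademacher complexity and $p$ is the minority probability. In this paper, we determine the order of the gap itself. We define a pure Rademacher complexity from the training sample. For every hypothesis space and every distribution, with probability at least $1-e^{-t}$, it bounds the gap both from above and from below, up to absolute constants and an additive term $\sqrt{t/n}$ ($n$ is the number of minority instances). Apart from these losses, no uniform bound can be tighter on any learning problem. The gap need not concentrate, so the proof uses a new symmetrization inequality for reciprocals of empirical means. We also give an explicit bound that is always smaller than the earlier one, and we find the exact worst-case gap as a function of $R(\mathcal H)$ and $p$.

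**Index Terms**—Generalization bound, pure accuracy, Rademacher complexity, symmetrization, class imbalance

## 1 Introduction

A classifier that ignores its input still agrees with the true label part of the time. When one class is rare, this random consistency can account for almost all of the observed accuracy. The pure accuracy (PA) of Wang, Qian and Li [2], which coincides with Cohen's κ [3], subtracts the random part and rescales the rest. Learning with PA requires knowing how far its training value can lie from its true value, uniformly over the hypothesis space.

For accuracy, this question is well understood. The empirical Rademacher complexity is observable, and it matches the uniform gap up to constant factors and a confidence term [4], [5], [13]. The argument depends on accuracy being an average over instances. PA is a ratio, and its denominator is small, random and different for each classifier.

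Dembczyński et al. [6] treated such measures through Lipschitz continuity. Wang et al. [1] followed this route for PA and improved the confidence terms. Their Theorem 6 is our starting point. Later work has taken other directions. Aghbalou et al. [7] obtained rates in the minority sample size for the balanced risk over VC-type classes. Mao et al. [8] studied surrogate methods for linear-fractional measures, and Della Vecchia [9] analyzed plug-in rules for them.

The closest general tools are the nonlinear symmetrization of Maurer and Pontil [10] and the local and ratio-type inequalities of [11], [12]. The former gives upper bounds through the worst-case sensitivity of a statistic. The latter control relative errors above a scale set by the complexity of the class. To our knowledge, none of these works gives matching upper and lower bounds for PA on an arbitrary class and distribution.

This paper makes two contributions.

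- First, we give such matching bounds in terms of one observable quantity (Theorem 3). We assume nothing about the size of the class, the imbalance, or the convergence of the denominators. The result also covers the F-measure.
- Second, we sharpen the bound of [1] in its own parameters. Theorem 4 is numerically smaller for all parameter values. Theorem 5 replaces the leading term $4R/p$ by $(1-p)R/(p+(\frac12-p)R)$ for $R\le 2p$, and shows that this function cannot be lowered at any point.

Section 2 gives the definitions. Section 3 recalls the existing bound and presents the new ones. Section 4 applies them to ensemble selection, and Section 5 concludes. The proofs are in the Supplementary Material after the references.

## 2 Pure Accuracy and Its Rademacher Complexity

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, with $p=\mathbb P(Y=1)\in(0,1)$. A classifier is a map $h:\mathcal X\to[0,1]$, read as the probability of predicting 1. It is *binary* if its values lie in $\{0,1\}$. Table 1 shows its confusion matrix.

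TABLE 1. Confusion Matrix

| | $Y=1$ | $Y=0$ | Total |
|---|---|---|---|
| Predict 1 | $TP=\mathbb E[hY]$ | $FP=\mathbb E[h(1-Y)]$ | $q$ |
| Predict 0 | $FN=p-TP$ | $TN=1-p-FP$ | $1-q$ |

The sample $(x_1,y_1),\dots,(x_N,y_N)$ is i.i.d., and a hat marks an empirical quantity. The hypothesis space $\mathcal H$ is nonempty and fixed in advance. Suprema and near-maximizers are assumed measurable, as is automatic for countable classes. The $\sigma_i$ are independent uniform signs.

### 2.1 Pure Accuracy and Its Gap

**Definition 1 ([2], [3]).** *With $L=FP+FN$ and $D=p(1-q)+q(1-p)$,*
$$PA(h)=1-\frac LD=\frac{2(TP-pq)}{D}.$$

We set $PA=0$ when $D=0$. Always $|PA|\le1$, and PA is unchanged when $(Y,h)$ is replaced by $(1-Y,1-h)$. The generalization gap is
$$\Delta(\mathcal H)=\sup_{h\in\mathcal H}\big|PA(h)-\widehat{PA}(h)\big|.$$

### 2.2 The Pure Rademacher Complexity

Let $n$ be the size of the smaller class in the sample. In the next definition, the labels and predictions are renamed, if necessary, so that this class is class 1.

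**Definition 2.** *Put $\hat\rho(h)=\hat p+(\frac12-\hat p)\widehat{PA}(h)$. The pure Rademacher complexity is*
$$\widehat{PR}(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\sum_{i=1}^N\sigma_ic_i(h)\Big|,\qquad c_i(h)=\frac{2\,(y_i-\hat\rho(h))}{N\hat D(h)}\,h(x_i).\tag{1}$$

The factor in front of $h(x_i)$ is the derivative of $\widehat{PA}$ with respect to the $i$th prediction. The number $\hat\rho(h)$ is an empirical version of the decision threshold found in [2]. Attaching random signs to estimated derivatives is familiar from the asymptotic theory of the multiplier bootstrap [13]. Here it will work even when the linear approximation of PA is inaccurate. When $n=0$, we set $\widehat{PR}=0$ and $\sqrt{t/n}=\infty$.

## 3 The Generalization Gap of PA

### 3.1 An Existing Bound and Its Limits

For binary classifiers, the Rademacher complexity used in [1] is
$$R=R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac2N\sum_{i=1}^N\sigma_i\big(2h(x_i)-1\big)\Big|.$$

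**Theorem 1 ([1, Theorem 6]).** *For sufficiently large $t$, with probability at least $1-e^{-t}$,*
$$\Delta(\mathcal H)\le\frac4p\left(R+\frac{t+\ln6}{2N}+\sqrt{\frac{2(t+\ln6)}N}\Big(\sqrt R+\frac{\sqrt p}2\Big)\right).\tag{2}$$

Here $p$ must be read as the minority probability. With the classes exchanged, the example in Theorem 5 violates (2) for fixed $t$ and large $N$ when $p>8/9$.

The following example shows what a tight bound has to handle.

**Proposition 1.** *Let the positive instances lie at the point $2$, and let the negative ones be uniform on $[0,1]$. Let $\mathcal H_\ell$ consist of the indicators of $\{2\}\cup([0,\frac12]\setminus F)$ with $|F|\le\ell$. Let $N\to\infty$.*

*(a) If $p\le1/10$ is fixed and $\ell=\lfloor0.4N\rfloor$, then eventually $R(\mathcal H_\ell)\ge1/2$, while $\Delta(\mathcal H_\ell)=O(p)$ with probability tending to one.*

*(b) If $p=N^{-3/4}$ and $\ell=\lfloor N(1-p)/2\rfloor$, then $\Delta(\mathcal H_\ell)$ converges in distribution to a fair coin on $\{0,1\}$.*

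By (a), the bound (2) can exceed the gap by a factor of order $1/p^2$. By (b), the gap can fail to concentrate although $Np\to\infty$. A matching bound must therefore follow the gap from sample to sample, and it cannot be obtained by comparing the gap with its expectation.

### 3.2 A Symmetrization Inequality for Reciprocals

We write $U\lesssim V$ when $U\le CV$ for an absolute constant $C$, and $U\asymp V$ when this holds in both directions. In this subsection, $S=(x_1,\dots,x_m)$ is an i.i.d. sample, $1\le t\le n$ are fixed numbers, and $\delta=\sqrt{t/n}$. We first record the classical result for averages.

**Lemma 1.** *Let every $f\in\mathcal F$ take values in $[0,1/n]$ and satisfy $m\mathbb Ef^2\le1/n$. Put*
$$Z_{\mathcal F}=\sup_f\Big|\sum_i\big(f(x_i)-\mathbb Ef\big)\Big|,\qquad Q_{\mathcal F}=\mathbb E_\sigma\sup_f\Big|\sum_i\sigma_if(x_i)\Big|.$$
*With probability at least $1-4e^{-t}$, we have $Z_{\mathcal F}+\delta\asymp Q_{\mathcal F}+\delta$.*

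The next lemma takes the place of concentration. Its proof uses Rota's idea [16] of representing a noise operator through a martingale.

**Lemma 2.** *Let $S_\theta$ be obtained from $S$ by redrawing each instance independently with probability $\theta$. For every measurable set $\Omega$ of samples, every countable $\Theta\subset(0,1)$ and every $\eta>0$,*
$$\mathbb P\Big(S\in\Omega\ \text{ and }\ \mathbb P(S_\theta\in\Omega\mid S)\le\eta\text{ for some }\theta\in\Theta\Big)\le4\eta.$$

Thus a property of the sample usually has some chance of surviving resampling, at all rates simultaneously. This leads to our main tool.

**Theorem 2.** *Give each $h\in\mathcal H$ a fixed weight $A_h\in[0,1]$. Put $\hat v_h=\frac1n\sum_{i=1}^mh(x_i)$, $v_h=\mathbb E\hat v_h$, and*
$$Z=\sup_hA_h\left|\frac1{1+\hat v_h}-\frac1{1+v_h}\right|,\qquad Q=\mathbb E_\sigma\sup_hA_h\frac{\big|\sum_i\sigma_ih(x_i)\big|}{n(1+\hat v_h)^2}.$$
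*With probability at least $1-Ce^{-t}$, where $C$ is absolute, we have $Z+\delta\asymp Q+\delta$.*

Theorem 2 allows $\hat v_h$ and $v_h$ to have different orders of magnitude, and its constants do not depend on $m/n$. The ghost sample argument of Vapnik and Chervonenkis [19] exchanges half of the instances between two samples. Our proof exchanges a fraction adapted to the ratio of $1+\hat v_h$ to $1+v_h$. The amplification argument of Bollobás and Thomason [17] then lets us sum over these fractions without a logarithmic loss.

### 3.3 A Two-Sided Generalization Bound of PA

**Theorem 3 (Main Theorem).** *There is an absolute constant $C$ such that, for every distribution, every hypothesis space $\mathcal H$, every $N$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\frac1C\left(\widehat{PR}(\mathcal H)+\sqrt{\frac tn}\right)\ \le\ \Delta(\mathcal H)+\sqrt{\frac tn}\ \le\ C\left(\widehat{PR}(\mathcal H)+\sqrt{\frac tn}\right).\tag{3}$$

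Unlike (2), the upper bound in (3) involves no unknown feature of the distribution. The term $\sqrt{t/n}$ is needed even for a single classifier (Section E), and (2) already contains its counterpart $\sqrt{8t/(Np)}$. The lower bound in (3) gives a comparison with all other uniform bounds at once.

**Corollary 1.** *Let $t\ge1$, and let $B$ satisfy $\mathbb P(\Delta(\mathcal H)\le B)\ge1-e^{-t}$. The quantity $B$ may depend on the sample, the class and the distribution. With probability at least $1-2e^{-t}$, the upper bound in (3) is at most $C^2(B+\sqrt{t/n})$.*

The gain can be large. In Proposition 1(a), the bound (3) is $O(p)$ for large $N$, whereas (2) is at least $2/p$.

The same proof applies to the F-measure $FM=2TP/(p+q)$.

**Corollary 2.** *Define the gap with $FM$ in place of $PA$, and use $\hat D=\hat p+\hat q$ and $\hat\rho=\widehat{FM}/2$ in (1). Outside an event of probability $e^{-t}$, (3) holds whenever $\hat p\le1/2$.*

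### 3.4 The Tightest Bound in Terms of $R(\mathcal H)$

The constant in Theorem 3 has not been optimized. We now give bounds that improve the constants of (2) as well. In this subsection the classifiers are binary and $p\le1/2$. We begin by sharpening the Lipschitz constant $2/p$ of [1, Lemma 3].

**Lemma 3.** *For any two confusion matrices, the second marked by primes,*
$$\min\{D,\tfrac12\}\,|PA'-PA|\le|p'-p|+|q'-q|+|L'-L|.$$
*The right side equals twice the largest absolute change among the four entries.*

**Theorem 4.** *Let $t>0$, $\tau=t+\ln8$ and $R'=R+\min\{R/2,N^{-1/2}\}$. With probability at least $1-e^{-t}$,*
$$\Delta(\mathcal H)\le\frac1p\left(R'+\sqrt{\frac{8\tau(p+R')}N}+\frac{2\tau}{3N}\right).\tag{4}$$
*The right side of (4) is always strictly smaller than that of (2).*

The leading term can be determined exactly. Define
$$\Phi_p(R)=\frac{(1-p)R}{p+(\frac12-p)R}.$$

**Theorem 5.** *If $R\le2p$ and $t\ge1$, then with probability at least $1-e^{-t}$,*
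$$\Delta(\mathcal H)\le\Phi_p(R)+C\sqrt{\frac t{Np}},$$
*where $C$ is absolute. Conversely, for every $p\le1/2$ and $R_0\in(0,2p]$, there are a class and a distribution for which $R(\mathcal H)\to R_0$ and $\Delta(\mathcal H)\to\Phi_p(R_0)$ almost surely as $N\to\infty$.*

Since $\Phi_p(2p)=1$, Theorem 5 covers the whole range up to the point where a worthless classifier can look perfect on the sample.

## 4 Ensemble Selection Based on the Pure Rademacher Complexity

Suppose that $T$ base classifiers have been trained on separate data and that $\mathcal H$ consists of combinations of them. Theorem 3 applies to majority votes and weighted votes. It also applies to the sigmoid objective of the PASE algorithm [1], which is one minus the empirical PA of a $[0,1]$-valued classifier.

**Corollary 3.** *If $n\ge1$, every classifier satisfies $\sum_ic_i(h)^2\le2/n$. Hence a finite class satisfies*
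$$\widehat{PR}(\mathcal H)\le2\sqrt{\frac{\ln(2|\mathcal H|)}n}.$$

For the ensembles with weights in $\{-1,0,1\}$ considered in [1], this gives a gap of order $\sqrt{(T+t)/n}$, with $n\approx Np$. The leading term obtained there has order $\sqrt{T/(Np^2)}$.

The lower bound in (3) is useful when the ensemble size must be chosen, because it shows that the penalty is not wasteful. We use the penalization scheme of [4], [5]. Let $\mathcal H_k$ be the majority votes of $k$ base classifiers, and put $\delta_k=\sqrt{(t+2\ln(k+1))/n}$.

**Corollary 4.** *Let $t\ge1$, and let $C$ be the constant of Theorem 3. Choose $(\hat k,\hat h)$ to maximize $\widehat{PA}(h)-C(\widehat{PR}(\mathcal H_k)+\delta_k)$ over $1\le k\le T$ and $h\in\mathcal H_k$. With probability at least $1-e^{-t}$,*
$$PA(\hat h)\ge\max_k\Big\{\max_{h\in\mathcal H_k}PA(h)-(C^2+1)\big(\Delta(\mathcal H_k)+\delta_k\big)\Big\}.$$

Each ensemble size is thus charged, up to a constant and the confidence term, only for the gap it has on the sample at hand.

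## 5 Conclusion and Future Work

We have shown that one observable quantity determines the order of the uniform generalization gap of pure accuracy, for every class and distribution, up to the fluctuation that a single classifier can already have. We have also found the exact worst-case gap for a given Rademacher complexity and class prior.

Three questions remain. The constant produced by the proof of Theorem 3 is large, and its best value is unknown. The supremum in (1) may be hard to compute for large ensembles. Finally, the proof uses the structure of two classes, and a multi-class version is open.

## Supplementary Material

We use three standard inequalities.

- **(T1)** Bernstein [15]. A sum $V$ of independent $[0,1]$-valued variables satisfies $|V-\mathbb EV|\le\sqrt{2\tau\mathbb EV}+\tau$ with probability at least $1-2e^{-\tau}$.
- **(T2)** [15, Theorem 6.7]. If $W=\sup_c\sum_i\sigma_ic_i$ over vectors with $\|c\|_2^2\le\nu$, then $\mathbb P(W>\mathbb EW+x)\le e^{-x^2/(8\nu)}$.
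- **(T3)** Bousquet [18]. Let $V=\sup_f\frac1N\sum_i(f(z_i)-\mathbb Ef)$ for i.i.d. $z_i$, where $|f-\mathbb Ef|\le b$ and $\operatorname{Var}f\le\nu$. With probability at least $1-e^{-\tau}$,
$$V\le\mathbb EV+\sqrt{2\tau(\nu+2b\mathbb EV)/N}+b\tau/(3N).$$

In Theorems 3 and 5, it suffices to obtain failure probability $O(e^{-t})$. Adding a constant to $t\ge1$ then changes only the absolute constants.

### A. Proof of Proposition 1

Let $K\sim\mathrm{Bin}(N,(1-p)/2)$ count the instances in $[0,\frac12]$. Every classifier has $TP=p$ and $q\ge1/2$. Since $D\ge q/2$, we have $0\le PA\le4p/q\le8p$. Similarly, if $\hat p\le1/2$ and $K>\ell$, then
$$0\le\widehat{PA}\le\frac{4N\hat p}{K-\ell}.$$
In both parts, $0<\hat p\le2p$ with probability tending to one.

(a) With probability tending to one, $K-\ell\ge0.04N$, so the gap is $O(p)$. To bound $R$ from below, let $F$ contain the instances in $[0,\frac12]$ with $\sigma_i=-1$. With probability tending to one there are at most $\ell$ of them. For this choice, $\frac2N\sum_i\sigma_i(2h(x_i)-1)$ tends to $1-p$ in probability.

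(b) By the central limit theorem, the events $\{K\le\ell\}$ and $\{K\ge\ell+N^{3/8}\}$ each have probability tending to $1/2$. On the first, some classifier fits the sample perfectly, and the gap is $1-o(1)$. On the second, the gap is $O(N^{-1/8})$. ∎

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Symmetrization and desymmetrization [13, Section 2.3] give
$$\mathbb EZ_{\mathcal F}\le2\mathbb EQ_{\mathcal F},\qquad \mathbb EQ_{\mathcal F}\le2\mathbb EZ_{\mathcal F}+\sqrt m\,\sup_f\mathbb Ef\le2\mathbb EZ_{\mathcal F}+n^{-1/2}.$$
Talagrand's inequality in the two-sided form of [14], with range and total variance at most $1/n$, gives
$$|Z_{\mathcal F}-\mathbb EZ_{\mathcal F}|\le\tfrac12\mathbb EZ_{\mathcal F}+C\big(\sqrt{t/n}+t/n\big)$$
with probability at least $1-2e^{-t}$. The conditional Rademacher average $nQ_{\mathcal F}$ is self-bounding [15, Sections 3.3 and 6.7]. Hence $|Q_{\mathcal F}-\mathbb EQ_{\mathcal F}|\le\frac12\mathbb EQ_{\mathcal F}+Ct/n$ with the same probability. Both $t/n$ and $n^{-1/2}$ are at most $\delta$. ∎

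*Proof of Lemma 2.* By monotone convergence, we may take $\Theta$ finite. Let $\xi_1,\dots,\xi_m$ be independent uniform variables on $[0,1]$, independent of $S$. Let $\mathcal G_\theta$ be generated by all the $\xi_i$ and by the instances $x_i$ with $\xi_i>\theta$. These σ-fields increase as $\theta$ decreases. Put $M_\theta=\mathbb P(S\in\Omega\mid\mathcal G_\theta)$. Then
$$\mathbb E[M_\theta\mid S]=\mathbb P(S_\theta\in\Omega\mid S).$$

Let $E_\theta\in\mathcal G_\theta$ be the event that $\theta$ is the largest element of $\Theta$ with $M_\theta\le2\eta$. These events are disjoint, so
$$\mathbb P\big(S\in\Omega,\ \min_\theta M_\theta\le2\eta\big)=\sum_\theta\mathbb E[\mathbb I_{E_\theta}M_\theta]\le2\eta.$$
If $\mathbb E[M_\theta\mid S]\le\eta$ for some $\theta$, Markov's inequality gives $\mathbb P(\min_\theta M_\theta\le2\eta\mid S)\ge1/2$. The claim follows. ∎

### C. Proof of Theorem 2

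Both $Z$ and $Q$ are at most 1. For every $s\ge\delta$, with $\eta=e^{-ns^2}$, we prove
$$\mathbb P(Q\le s,\ Z>4000s)\le28\eta,\tag{5}$$
$$\mathbb P(Z\le s,\ Q>Cs)\le4\eta.\tag{6}$$
These bounds imply the theorem. Indeed, apply them with $s=2^k\delta$ for all $k\ge0$. The total failure probability is at most $32\sum_ke^{-4^kt}=O(e^{-t})$. Taking the smallest such $s$ with $s\ge Q$ gives $Z\lesssim Q+\delta$. Taking the smallest with $s\ge Z$ gives $Q\lesssim Z+\delta$.

**Proof of (5).** We may assume $s\le1/4000$ and $\eta\le1/2$. Let $\Omega=\{S:Q(S)\le s\}$. For $I\subseteq\{1,\dots,m\}$, define
$$W(S,I)=\sup_hA_h\frac{\sum_{i\in I}h(x_i)-\sum_{i\notin I}h(x_i)}{n(1+\hat v_h)^2}.$$
This function is nondecreasing in $I$. For $j\ge1$, let $I_j$ contain each index independently with probability $2^{-j}$.

*Step 1: on $\Omega$, the value $W$ is rarely large.* Fix $S\in\Omega$. Then $W(S,I_1)$ is a Rademacher supremum with mean at most $s$. Its coefficient vectors have squared norm at most
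$$\frac{\hat v_h}{n(1+\hat v_h)^4}\le\frac1{4n}.$$
By (T2), $\mathbb P(W(S,I_1)>3s)\le\eta^2$.

Let $\gamma_j=\mathbb P(W(S,I_j)>3s)$. The union of $2^{j-1}$ independent copies of $I_j$ contains each index independently with probability at most $1/2$. If $W\le3s$ on the union, then $W\le3s$ on every copy. By monotonicity, therefore, $(1-\gamma_j)^{2^{j-1}}\ge1-\eta^2$. Taking logarithms gives
$$\gamma_j\le4\cdot2^{-j}\eta^2.\tag{7}$$

*Step 2: hybrid samples.* Let $S'$ be an independent copy of $S$. Let $S^{j,0}$ agree with $S$ on $I_j$ and with $S'$ elsewhere. Let $S^{j,1}$ agree with $S'$ on $I_j$ and with $S$ elsewhere. Each hybrid is an i.i.d. sample independent of $I_j$. By (7), the events
$$F_{j,b}=\{S^{j,b}\in\Omega,\ W(S^{j,b},I_j)>3s\}$$
satisfy
$$\sum_{j\ge1}\sum_{b\in\{0,1\}}\mathbb P(F_{j,b})\le8\eta^2.\tag{8}$$

*Step 3: a large $Z$ makes $W$ large on some hybrid.* Fix $S$ with $Z(S)>4000s$, and choose $h$ whose term in $Z$ exceeds $4000s$. Let $v_-\le v_+$ be the two numbers $\hat v_h$ and $v_h$ in increasing order. Let $\epsilon=2^{-j}$ be the largest number of this form with $j\ge1$ and $\epsilon v_+\le4(1+v_-)$. Take $b=0$ if $\hat v_h\ge v_h$, and $b=1$ otherwise.

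Let $nU$ and $nV$ be the sums of $h$ over the instances of $S^{j,b}$ inside and outside $I_j$, respectively. Then
$$W(S^{j,b},I_j)\ge A_h\psi(U,V),\qquad \psi(U,V)=\frac{U-V}{(1+U+V)^2}.$$
Given $S$, the means of $U$ and $V$ are $\bar U=\epsilon v_+$ and $\bar V=(1-\epsilon)v_-$. Put $M=1+\bar U+\bar V$, so that $1\le M\le5(1+v_-)$.

If $\epsilon=1/2$, then $\bar U-\bar V=(v_+-v_-)/2$. If $\epsilon<1/2$, maximality gives $\bar U>2(1+v_-)$, so $\bar U-\bar V\ge1+v_-$. In both cases,
$$A_h\psi(\bar U,\bar V)\ge\frac{A_h}{50}\Big(\frac1{1+v_-}-\frac1{1+v_+}\Big)>80s.$$

Given $S$, each of $nU$ and $nV$ is a sum of independent $[0,1]$-valued variables. By (T1) with $\tau=ns^2$, with conditional probability at least $1-4\eta$, both $|U-\bar U|$ and $|V-\bar V|$ are at most $3sM$. On the segment joining $(\bar U,\bar V)$ to $(U,V)$, one plus the sum of the coordinates is then at least $M/2$. Both partial derivatives of $\psi$ are therefore at most $12/M^2$ in absolute value there, and $\psi$ changes by at most $72s$. Thus
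$$\mathbb P\big(W(S^{j,b},I_j)>3s\mid S\big)\ge1-4\eta.\tag{9}$$

*Step 4: conclusion.* The hybrids are resamplings of $S$ at the rates $2^{-j}$ and $1-2^{-j}$. By Lemma 2, outside an event of probability $20\eta$, every $S\in\Omega$ satisfies
$$\mathbb P(S^{j,b}\in\Omega\mid S)>5\eta\quad\text{for all }j,b.$$
If such an $S$ also has $Z(S)>4000s$, then (9) gives $\sum_{j,b}\mathbb P(F_{j,b}\mid S)\ge\eta$. By (8) and Markov's inequality, this has probability at most $8\eta$. This proves (5).

**Proof of (6).** We may assume $s\le1$. Consider the nonrandom classes
$$\mathcal H^s=\Big\{h:\frac{A_h}{1+v_h}\ge2s\Big\},\qquad \mathcal F=\{0\}\cup\Big\{\frac{A_hh}{n(1+v_h)^2}:h\in\mathcal H^s\Big\}.$$
Since $m\mathbb Eh^2\le nv_h$, Lemma 1 applies with $t=ns^2$. It gives $Q_{\mathcal F}\lesssim Z_{\mathcal F}+s$ with probability at least $1-4\eta$.

Suppose in addition that $Z\le s$. For $h\in\mathcal H^s$, the two reciprocals differ by at most $1/(2(1+v_h))$, so
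$$\frac23\le\frac{1+\hat v_h}{1+v_h}\le2.$$
It follows that $Z_{\mathcal F}\le2s$. It also follows that $\mathcal H^s$ contributes at most $\frac94Q_{\mathcal F}\lesssim s$ to $Q$. For $h\notin\mathcal H^s$, the term in $Q$ is at most $A_h/(1+\hat v_h)\le3s$ for every choice of signs. Hence $Q\lesssim s$. ∎

### D. Coordinates for PA

Describe a confusion matrix by its odds $r=p/(1-p)$ and its rates $a=TP/p$ and $b=FP/(1-p)$. Then
$$PA=\frac{2(a-b)}{(1+a-b)+r(1-a)+b/r}.$$
The three terms in the denominator are nonnegative. Replacing $r$ by $r'$, with the rates fixed, changes the denominator by a factor of at most $\max\{r/r',r'/r\}$. Since $|PA|\le1$ before and after the change,
$$|PA'-PA|\le|\ln(r'/r)|.\tag{10}$$

Now fix $r\le1$, and put $u=a\in[0,1]$ and $v=b/r\in[0,1/r]$. Then PA equals
$$k(u,v)=\frac{2(u-rv)}{A+B},\qquad A=r+(1-r)u,\quad B=1+(1-r)v.$$
We have $u\le A\le1\le B$ and $v\le B\le1+v$. In particular, $A+B\asymp B\asymp1+v$. Expanding gives
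$$k(u',v')-k(u,v)=2(1+r)\frac{B'(u'-u)+A'(v-v')}{(A+B)(A'+B')}.\tag{11}$$
Thus $k$ increases in $u$ and decreases in $v$, and
$$|k(u',v)-k(u,v)|\asymp\frac{|u'-u|}{1+v},\qquad |k(u,v')-k(u,v)|\asymp A\Big|\frac1{1+v'}-\frac1{1+v}\Big|.\tag{12}$$

For a sample with $1\le n\le N/2$ positive instances, the coordinates are
$$r=\frac n{N-n},\qquad \hat u=\frac1n\sum_{y_i=1}h(x_i),\qquad \hat v=\frac1n\sum_{y_i=0}h(x_i).$$
Substitution gives $N\hat D=n(\hat A+\hat B)/(1+r)$ and $\hat\rho=\hat A/(\hat A+\hat B)$. Therefore
$$c_i(h)=\frac{2(1+r)h(x_i)}{n(\hat A+\hat B)^2}\times\begin{cases}\hat B,&y_i=1,\\-\hat A,&y_i=0.\end{cases}\tag{13}$$

### E. Proofs of Theorem 3 and Corollaries 1–4

Condition on the labels, name the smaller class 1, and put $\delta=\sqrt{t/n}$. The positive and negative instances are now two independent i.i.d. samples. The gap is at most 2, and (13) gives $\sum_i|c_i(h)|\lesssim1$. The theorem is therefore trivial if $n<64t$, and we assume $n\ge64t$.

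*Step 1: replacing the odds.* Let $u,v$ be the conditional means of $\hat u,\hat v$, and put
$$\Delta'=\sup_h|k(\hat u,\hat v)-k(u,v)|.$$
Here $k(\hat u,\hat v)=\widehat{PA}(h)$, while $k(u,v)$ uses the true rates and the empirical odds.

By (T1), outside a set of label sequences of probability $4e^{-t}$, each class count $n_y$ and its mean $\bar n_y$ satisfy $|n_y-\bar n_y|\le\sqrt{2t\bar n_y}+t$. Since $n_y\ge64t$, this gives $\bar n_y\le3n_y$, and then $|\bar n_y/n_y-1|\le3\delta\le3/8$. By (10),
$$|\Delta(\mathcal H)-\Delta'|\lesssim\delta.\tag{14}$$

*Step 2: separating the two classes.* Define
$$Z_1=\sup_h\frac{|\hat u-u|}{1+\hat v},\qquad Z_0=\sup_hA\Big|\frac1{1+\hat v}-\frac1{1+v}\Big|,$$
where $A=r+(1-r)u$ is fixed given the labels. Write
$$k(\hat u,\hat v)-k(u,v)=[k(\hat u,\hat v)-k(u,\hat v)]+[k(u,\hat v)-k(u,v)].$$
By (12), $\Delta'\lesssim Z_1+Z_0$ and $Z_1\lesssim\Delta'+Z_0$.

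Choose $h$ attaining at least $Z_0/2$, using only the negative instances. This choice is independent of the positive instances. By (T1), it satisfies $|\hat u-u|\lesssim\delta$ with probability at least $1-2e^{-t}$. The same decomposition, applied to this $h$, gives $Z_0\lesssim\Delta'+\delta$. Hence
$$\Delta'+\delta\asymp Z_1+Z_0+\delta.\tag{15}$$

*Step 3: symmetrizing each part.* Put
$$Q_1=\mathbb E_\sigma\sup_h\frac{\big|\sum_{y_i=1}\sigma_ih(x_i)\big|}{n(1+\hat v)},\qquad Q_0=\mathbb E_\sigma\sup_hA\frac{\big|\sum_{y_i=0}\sigma_ih(x_i)\big|}{n(1+\hat v)^2}.$$
Given the negative instances, the functions $h/(n(1+\hat v))$ are fixed, and Lemma 1 applies to them on the $n$ positive instances. Theorem 2 applies to the negative instances with the weights $A$. With probability $1-O(e^{-t})$,
$$Z_1+\delta\asymp Q_1+\delta,\qquad Z_0+\delta\asymp Q_0+\delta.\tag{16}$$

*Step 4: returning to $\widehat{PR}$.* Let $\hat Q_0$ be $Q_0$ with $\hat A$ in place of $A$. Since $|\hat A-A|\le|\hat u-u|$ and $|\sum_{y_i=0}\sigma_ih(x_i)|\le n\hat v$, we have
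$$|\hat Q_0-Q_0|\le Z_1\lesssim Q_1+\delta.$$
By (13) and the triangle inequality, $\widehat{PR}\lesssim Q_1+\hat Q_0$. Averaging out the signs of either class by Jensen's inequality gives $\widehat{PR}\gtrsim\max\{Q_1,\hat Q_0\}$. Therefore
$$\widehat{PR}+\delta\asymp Q_1+Q_0+\delta.$$
Together with (14)–(16), this proves Theorem 3. ∎

*The additive term is necessary.* Take one binary classifier with recall $1/2$ and no false positives, and fix $p<1/2$ and $t$. By Corollary 3 and the Cauchy–Schwarz inequality, $\widehat{PR}\le\sqrt{2/n}$. Given the labels, $\widehat{PA}=k(\hat u,0)$ increases in $\hat u$ with slope of order one, and $n\hat u\sim\mathrm{Bin}(n,\frac12)$. By the central limit theorem, for a small absolute $c>0$ and large $N$, the gap exceeds $c\sqrt{t/n}$ with probability greater than $e^{-t}$.

*Proof of Corollary 1.* Intersect the event $\Delta(\mathcal H)\le B$ with the event (3). ∎

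*Proof of Corollary 2.* In terms of odds and rates, $FM=2a/(1+a+b/r)$, so (10) holds for FM. In the coordinates $(u,v)$, it equals $2u/(1+u+v)$. This is the formula for $k$ with its parameter $r$ set to zero, so that $A=u$ and $B=1+v$. Equations (11)–(13) hold with this value, and Steps 1–4 apply unchanged. ∎

*Proof of Corollary 3.* Use (13) with $h^2\le h$, $\hat u\le\hat A$, $\hat v\le\hat B$ and $\hat A+\hat B\ge1+r$:
$$\sum_ic_i(h)^2\le\frac{4(1+r)^2(\hat B^2\hat A+\hat A^2\hat B)}{n(\hat A+\hat B)^4}\le\frac{(1+r)^2}{n(\hat A+\hat B)}\le\frac2n.$$
The Rademacher supremum over $J$ vectors of squared norm at most $\nu$ has mean at most $\sqrt{2\nu\ln J}$ [15]. Apply this to the vectors $\pm c(h)$. ∎

*Proof of Corollary 4.* Since $\sum_{k\ge1}(k+1)^{-2}<1$, the bound (3) holds for all $\mathcal H_k$ simultaneously, with additive terms $\delta_k$. The penalty $\pi_k=C(\widehat{PR}(\mathcal H_k)+\delta_k)$ then lies between $\Delta(\mathcal H_k)$ and $C^2(\Delta(\mathcal H_k)+\delta_k)$. For $h\in\mathcal H_k$,
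$$PA(\hat h)\ge\widehat{PA}(\hat h)-\pi_{\hat k}\ge\widehat{PA}(h)-\pi_k\ge PA(h)-\Delta(\mathcal H_k)-\pi_k.\qquad∎$$

### F. Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* The four expressions $p+q-L$, $q-p+L$, $p-q+L$ and $2-p-q-L$ are twice the four entries. Their changes, taken with both signs, give all eight signed sums of the changes in $p,q,L$. This proves the last assertion.

Every confusion matrix satisfies
$$(1-PA)|1-2p|\le1,\qquad(1-PA)|1-2q|\le1.\tag{17}$$
Indeed, for $p\le1/2$ we have $(1-2p)L\le(1-2p)(p+q)=D-2p^2$. The other cases follow by symmetry, and the case $D=0$ follows from our convention.

Put $w=\min\{D,\frac12\}$, and assume $w>0$. Along the segment from the first matrix to the second, the denominator is a polynomial of degree at most two whose initial value is at least $w$. Cut the segment where this polynomial crosses $w$. The right side of the lemma is additive over the pieces, so it suffices to treat one piece. We use primes for its terminal point.

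If the denominator is at least $w$ throughout the piece, differentiation along it gives
$$D\,\dot{PA}=(1-PA)\big[(1-2q)\dot p+(1-2p)\dot q\big]-\dot L.$$
The claim follows from (17) by integration.

Otherwise the piece starts at $D=w$ and ends at $D'\le w\le1/2$. Write $\alpha=1-2p$ and $\beta=1-2q$, so that $D=(1-\alpha\beta)/2$. Then $0\le\alpha\beta\le\alpha'\beta'$, and
$$0\le D-D'=\tfrac12\big(|\alpha'\beta'|-|\alpha\beta|\big)\le|\beta'|\,|p'-p|+|\alpha'|\,|q'-q|.$$
Now apply (17) to the identity $D(PA'-PA)=(L-L')-(1-PA')(D-D')$. ∎

*Proof of Theorem 4.* Let $w(h)=\min\{D(h),\frac12\}\ge p$. For each cell $(a,b)\in\{0,1\}^2$, consider the zero function together with the functions
$$f_h(x,y)=\frac{2\,\mathbb I[h(x)=a,\ y=b]}{w(h)}.$$
By Lemma 3, the gap is at most the largest of the eight one-sided suprema $V=\sup_f\pm(\widehat{\mathbb E}f-\mathbb Ef)$.

The variance of an indicator is half the probability that two independent copies of it differ. Hence a cell indicator has variance at most $p(1-p)+q(1-q)\le D$. Its variance is also at most $1/4$, and so at most $w(h)$. Thus $\operatorname{Var}f_h\le4/p$ and $|f_h-\mathbb Ef_h|\le2/p$.

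Symmetrize, use $w(h)\ge p$, and restore the instances with $y_i\ne b$ by Jensen's inequality. With $\Sigma=\frac2N\sum_i\sigma_i$, this gives
$$\mathbb EV\le\frac4p\,\mathbb E\Big[\sup_h\frac1N\sum_i\sigma_i\mathbb I[h(x_i)=a]\Big]_+\le\frac{R+\frac12\mathbb E|\Sigma|}p\le\frac{R'}p.$$
The last step uses $\mathbb E|\Sigma|\le\min\{R,2N^{-1/2}\}$. Now (T3) and a union bound over the eight suprema give (4).

For the comparison, put $\tau_0=t+\ln6$ and multiply both bounds by $p$. The bound (2) becomes
$$4R+\sqrt{32\tau_0R/N}+\sqrt{8\tau_0p/N}+2\tau_0/N,$$
while (4) becomes at most
$$1.5R+\sqrt{12\tau R/N}+\sqrt{8\tau p/N}+2\tau/(3N).$$
Since $\tau\le1.2\tau_0$, the second and fourth terms are smaller in the latter expression. Also $\sqrt{8\tau}-\sqrt{8\tau_0}\le0.3$, and Khintchine's inequality gives $R\ge\mathbb E|\Sigma|\ge N^{-1/2}$. So the third term grows by at most $0.3R$, while the first falls by $2.5R$. ∎

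### G. Proof of Theorem 5

Use the function $k$ of Section D with the true odds $r=p/(1-p)$. Put $c=1-r$ and $x=R/(2p)\le1$.

*Step 1: the modulus of continuity.* We claim that
$$|u'-u|+|v'-v|\le x\quad\Longrightarrow\quad|k(u',v')-k(u,v)|\le\frac{2x}{1+r+cx}=\Phi_p(R).\tag{18}$$
By the monotonicity of $k$, it suffices to take $u'=u+x_1$ and $v'=v-x_2$ with $x_1,x_2\ge0$. Put $z=x_1+x_2\le x$ and $E=A+B'$. By (11) and $A'\le B'$,
$$k(u',v')-k(u,v)=\frac{2(1+r)(B'x_1+A'x_2)}{(E+cx_1)(E+cx_2)}\le\frac{2(1+r)B'z}{E(E+cz)}.$$
We have $E\ge r+B'$. The function $(r+B')(r+B'+cz)/B'$ is nondecreasing for $B'\ge1$, because $r(r+cz)\le1$. The increment is therefore at most $2z/(1+r+cz)$, which increases in $z$. This proves (18).

*Step 2: the deviations.* Put $\delta=\sqrt{t/(Np)}$. We may assume that $\delta$ is below a small absolute constant. For $e_1,e_0\in\{-1,0,1\}$ and any nonempty subclass, symmetrization and Jensen's inequality give
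$$\mathbb E\sup_h\big[e_1(\widehat{TP}-TP)+e_0(\widehat{FP}-FP)\big]\le\mathbb E\sup_{h\in\mathcal H}\frac2N\sum_i\sigma_ih(x_i)\le\frac R2=px.$$
Here $u=TP/p$ and $v=FP/p$. Apply (T3) first with $e_0=0$ to the whole class, where the variance is at most $p$, and with $\tau=t$. Apply it next with all sign choices to each subclass $\{v\le2^j\}$, $j\ge0$, where the variance is at most $p(1+2^j)$, and with $\tau=t+j$. By (T1), the empirical class probabilities are also within a factor $1+O(\delta)$ of the true ones.

Let $\tilde u=\widehat{TP}/\hat p$ and $\tilde v=\widehat{FP}/(r(1-\hat p))$. With probability $1-O(e^{-t})$, the preceding bounds give, for all $h$,
$$|\tilde u-u|\le x+C\delta,\qquad|\tilde u-u|+|\tilde v-v|\le x+C\delta(1+v).$$
By (10), we also have $|\widehat{PA}(h)-k(\tilde u,\tilde v)|\lesssim\delta$.

Move $u$ toward $\tilde u$ by $C\delta$, and $v$ toward $\tilde v$ by $C\delta(1+v)$, stopping if the target is reached. By (12), this changes $k$ by $O(\delta)$. The new point is within $\ell_1$ distance $x$ of $(\tilde u,\tilde v)$. Now (18) gives the upper bound.

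*Step 3: sharpness.* Let $J$ be an atomless region of probability $a=R_0/2\le p$ that contains only positive instances. Let $\mathcal H$ consist of the indicators of the finite subsets of $J$. Every classifier has $q=0$, and hence $PA=0$. The class can match all the signs of the sample points in $J$ and is constant elsewhere, so $R(\mathcal H)\to2a=R_0$.

The empirical PA is nonnegative, and it is largest for the classifier that contains all the sample points in $J$. By the strong law of large numbers, this largest value tends to
$$\frac{2a(1-p)}{p+(1-2p)a}=\Phi_p(R_0).\qquad∎$$
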